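# Characterizing the Signals That Retain Optimal Sample Complexity under Outliers in Sparse Phase Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse phase retrieval asks for a $k$-sparse signal in $\mathbb C^n$ given the magnitudes of $m$ Gaussian measurements. Xu, Zhang and Wang showed that $O(k\log n)$ measurements suffice for an efficient algorithm when the $\sqrt k$ largest entries hold a constant share of the energy. With clean data this condition is not necessary. We show that it becomes the exact boundary, in the low-degree model of computation, once a small constant fraction of the magnitudes may be outliers. Signals that satisfy it are recovered exactly in polynomial time from $O(k\log n)$ corrupted measurements. For every energy profile that violates it, with $k\le n^{1/2-\epsilon}$, any fixed fraction of outliers defeats all low-degree tests at that sample size. Both statements follow from upper and lower bounds for every profile and every small outlier fraction. The bounds are governed by the energy profile of the lifted signal $\mathbf x\mathbf x^*$.

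**Index Terms**—Sparse phase retrieval, outliers, energy profile, sample complexity, low-degree polynomials.

## I. Introduction

Optical and X-ray detectors record intensities and lose the phase, and some of their readings are grossly wrong. We model this by

$$y_i=|\mathbf a_i^*\mathbf x|\quad\text{for } i\in[m]\setminus B,\qquad |B|\le\eta m. \tag{1}$$

Here $\mathbf x\in\mathbb C^n$ is nonzero and $k$-sparse, and the $\mathbf a_i$ are independent standard complex Gaussian vectors. An adversary who sees $\mathbf x$ and all the $\mathbf a_i$ chooses the set $B$ and the values $y_i$ for $i\in B$. The vectors $\mathbf a_i$ are never altered.

Consider first $\eta=0$. Then $O(k\log n)$ measurements determine $\mathbf x$ stably, and this order is customarily called optimal. Standard efficient methods use $O(k^2\log n)$ measurements [2]. The gap narrows when the energy of $\mathbf x$ is unevenly spread. Sort the entries as $|x_{(1)}|\ge|x_{(2)}|\ge\cdots$ and, following [1], let

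$$s(p)=\frac{\|\mathbf x\|^2}{\sum_{j\le p}|x_{(j)}|^2}.$$

The works [3]–[5] reduced the sample complexity to $O(ks(1)\log n)$. Xu, Zhang and Wang [1] then introduced generalized Exponential Spectral Pursuit (gESP), which needs

$$O\big(\max\{p^2s^2(p),\,ks(p)\}\log n\big) \tag{2}$$

measurements for any chosen $p\in[k]$. The best $p$ gives the optimal order precisely when

$$s(\lceil\sqrt k\rceil)=O(1). \tag{3}$$

For the related problem of sparse PCA, Xu, Wang and Eldar [6] later iterated the support selection and obtained the better rate $\Psi\log n$, where

$$\Psi=\max_{p\in[k]}p\,s^2(p).$$

This rate is optimal for many signals that violate (3). An example is $|x_{(i)}|^2\propto i^{-1/2}$, for which $s(\lceil\sqrt k\rceil)\asymp k^{1/4}$. Condition (3) may therefore look like a limitation of one algorithm.

These improved rates start from a few entries that may hold a vanishing share of the energy. This suggests a question: *which signals keep the optimal sample complexity when some magnitudes are outliers?*

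Existing robust methods do not answer it. Those for dense signals need $m\gtrsim n$ [7]–[9], as does the consistency theory for sparse signals in [10]. General-purpose robust sparse estimators use at least $k^2$ samples [11]. The known $k^2$ barriers, for robust estimation [12], [13] and for clean sparse phase retrieval [14], concern worst-case signals. We know of no earlier upper or lower bound for (1) with $\eta>0$ that depends on the energy profile.

In this paper we show that the answer is the class (3). Let $s_2(N)$ be the function $s$ computed for the entries of the matrix $\mathbf x\mathbf x^*$, and put

$$\Lambda(t)=\min\{N s_2(N):\ t^2s_2(N)\le1\}.$$

We give a polynomial-time algorithm that recovers $\mathbf x$ exactly from

$$m=O\big(\max\{\Psi,\ \Lambda(C\eta\log(e/\eta))\}\log n\big)$$

corrupted measurements. Conversely, for every profile with $k\le n^{1/2-\epsilon}$ we construct outliers that defeat all tests of degree $O(\log n)$ when

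$$m=o\big(\Lambda(c\eta)\log n\big).$$

The converse is a theorem about low-degree polynomials, the standard evidence for hardness in such problems [19]. It is not an unconditional bound on all efficient algorithms.

Section II describes the algorithm, and Section III states the results. Section IV works out examples and discusses the scope of the lower bound. Section V derives the theorems from four propositions, which are proved in the appendices. Section VI concludes.

## II. Algorithms

For $S\subset[n]$, the vector $\mathbf v_S$ keeps the entries in $S$ and the matrix $\mathbf M_S$ keeps those in $S\times S$. For $\Omega\subset[n]^2$, the matrix $\mathbf M_\Omega$ keeps the entries in $\Omega$. All other entries are set to zero. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\mathrm j$ for the imaginary unit. The matrix $\mathbf A$ has rows $\mathbf a_i^*$. The letters $c,C$ denote positive universal constants that may change between occurrences, and $n\ge2$.

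### A. Prior work

gESP forms a weighted covariance matrix whose mean is approximately a multiple of $\mathbf x\mathbf x^*$. It selects $p$ indices from the diagonal and computes a leading eigenvector on them. It then multiplies the matrix by that vector to find the remaining significant indices. The method of [6] also starts from the diagonal, and repeats the last two operations.

With outliers the diagonal is a poor starting point. Let $\|\mathbf x\|=1$. The error due to outliers on a set of matrix entries is of order $\eta\log(e/\eta)$ in Frobenius norm (Lemma 2). If $\mathbf x$ has $p$ equal entries, the whole diagonal of $\mathbf x\mathbf x^*$ has norm $p^{-1/2}$, so an error of that size can erase it. The $p\times p$ block, in contrast, has norm one.

### B. Lifted Exponential Spectral Pursuit

We therefore screen all $n^2$ entries. Let $\lambda^2$ be the median of the $y_i^2$ divided by $\log2$, and set

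$$\mathbf Z=\frac4m\sum_{i=1}^m\Big(\frac12-e^{-y_i^2/\lambda^2}\Big)(\mathbf a_i\mathbf a_i^*-\mathbf I),\qquad \sigma=C_0\sqrt{\frac{\log n}{m}},\qquad \tau=500\sigma .$$

The universal constants $C_0,C_1,C_2$ are fixed in the proofs.

**Algorithm 1** (Lifted Exponential Spectral Pursuit)

- **Input:** $\mathbf A$, $\mathbf y$.
- **Step 1:** Let $S^0=\{i:\ |Z_{ij}|>\tau\text{ for some }j\}$. Run Steps 2 and 3 for $l=0,\dots,\lceil\log 2n\rceil$.
- **Step 2:** Let $\mathbf e^l$ be a unit eigenvector for the largest eigenvalue of $\mathbf Z_{S^l}$.
- **Step 3:** Let $S^{l+1}=\{j:\ |(\mathbf Z\mathbf e^l)_j|>\tau\}$.
- **Step 4:** With $\mathbf z$ the last $\mathbf e^l$, minimize the convex function
$$F(\mathbf v)=\frac{C_1}m\sum_{i=1}^m(|\mathbf a_i^*\mathbf v|-y_i)_+ +C_2\sqrt{\frac{\log n}m}\,\|\mathbf v\|_1-\operatorname{Re}(\mathbf z^*\mathbf v).$$
- **Output:** a minimizer $\hat{\mathbf x}$.

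The algorithm does not use $k$, $\eta$ or the profile, and it does not split the sample.

Its components have precedents. The exponential weights are those of [1], [5], and the median scale is from [7]. Step 1 is a form of covariance thresholding [16]. Steps 2 and 3 follow the support iterations of [17] and [6]. Step 4 combines the robust and sparse PhaseMax programs of Hand and Voroninski [8], [18]. Our contributions are the quantity $\Lambda$, the analysis in terms of it, and the adversary that matches it.

## III. Theoretical Analysis

### A. Preliminary

Errors are measured by $\operatorname{dist}(\mathbf u,\mathbf v)=\min_\phi\|\mathbf u-e^{\mathrm j\phi}\mathbf v\|$.

**Definition 1.** For $N\in[k^2]$ and $t\in[0,1]$, let

$$s_2(N)=\frac{\|\mathbf x\|^4}{\max_{|\Omega|=N}\|(\mathbf x\mathbf x^*)_\Omega\|_F^2},\qquad \Lambda(t)=\min\{Ns_2(N):\ t^2s_2(N)\le1\}.$$

The functions $s$ and $s_2$ are nonincreasing, while $ps(p)$ and $Ns_2(N)$ are nondecreasing. Hence the smallest admissible $N$ attains $\Lambda(t)$. For a unit signal, $1/\Lambda(t)$ is the mean square of the largest entries of $\mathbf x\mathbf x^*$, taken until their Frobenius norm reaches $t$. The next lemma, proved in Appendix A, relates these quantities to $s$.

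**Lemma 1.** Let $0<t\le1$ and $p,q\in[k]$.

- (a) $k\le\Psi\le\max\{p^2s^2(p),\,ks(p)\}$.
- (b) If $s(p)s(q)\le t^{-2}$, then $\Lambda(t)\le pq\,s(p)s(q)$.
- (c) If $s(p)>2t^{-2}$, then $\Lambda(t)\ge t^2p^2s^2(p)/4$.
- (d) $\Psi\le4t^{-2}\max\{k,\Lambda(t)\}$.

**Definition 2.** A *test of degree $D$* is a real function $f(\mathbf A,\mathbf y)$ that is a polynomial of degree at most $D$ in the real and imaginary parts of $\mathbf A$. Its coefficients may be arbitrary square-integrable functions of $\mathbf y$.

### B. Theoretical results for sample complexity under outliers

**Theorem 1.** There are universal constants $C,\eta_0>0$ with the following property. Let $\mathbf x$ be $k$-sparse, let $0\le\eta\le\eta_0$, and put $t=C\eta\log(e/\eta)\le1$. Suppose that

$$m\ge C\max\{\Psi,\Lambda(t)\}\log n .$$

Then, with probability at least $1-1/n$ over $\mathbf A$, Algorithm 1 satisfies $\operatorname{dist}(\hat{\mathbf x},\mathbf x)=0$ for every $\mathbf y$ obeying (1).

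*Remark 1.* At $\eta=0$ we have $t=0$ and $\Lambda(0)=s^2(1)\le\Psi$, so the theorem gives the rate that [6] obtained for sparse PCA. For fixed $\eta>0$, Lemma 1(d) reduces the bound to $O((k+\Lambda(t))\log n)$.

For the converse, the magnitudes of the signal are arbitrary and may be known to the test. Let $\mathbf x'$ be obtained from $\mathbf x$ by permuting its $n$ coordinates uniformly at random and multiplying them by independent uniform phases.

**Theorem 2.** There is a universal $c>0$ with the following property. Let $\mathbf x$ be $k$-sparse with $k<\sqrt n$, let $0<\eta\le1$, and put $\Lambda=\Lambda(c\eta)$ and $L=\log(n/k^2)$. There is a rule that, given $\mathbf x'$, alters each magnitude $|\mathbf a_i^*\mathbf x'|$ independently with probability at most $\eta/2$, and for which the following holds.

Let $\mathbb P$ be the resulting law of $(\mathbf A,\mathbf y)$. Let $\mathbb Q$ be the law with the same two marginals under which $\mathbf A$ and $\mathbf y$ are independent. If

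$$1\le D\le cL\sqrt\Lambda\qquad\text{and}\qquad m\le c\,\Lambda L^2/D, \tag{4}$$

then every test $f$ of degree $D$ satisfies

$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\frac{2k}{\sqrt n}\operatorname{Var}_{\mathbb Q}(f). \tag{5}$$

*Remark 2.* By Chernoff's bound, the rule respects the budget in (1) except with probability $e^{-\eta m/6}$. Recovery is at least as hard as distinguishing $\mathbb P$ from $\mathbb Q$: recover from half of the data and count the exact equations in the other half. Under $\mathbb Q$ there are almost surely none.

Together the two theorems answer the question of Section I.

**Corollary 1.**

- (a) If $s(\lceil\sqrt k\rceil)\le K$, then Algorithm 1 recovers $\mathbf x$ exactly from $O(K^2k\log n)$ measurements, with probability at least $1-1/n$, for every $\eta\le c/(K\log(eK))$.
- (b) Fix $\epsilon,M>0$ and $\eta\in(0,1]$. Take any sequence of signals with $k\le n^{1/2-\epsilon}$ and $s(\lceil\sqrt k\rceil)\to\infty$, and let $m=\lceil Mk\log n\rceil$. Then (5) holds up to a degree $D$ with $D/\log n\to\infty$.

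## IV. Discussion

### A. Outlier tolerance of the earlier rates

Lemma 1 shows how many outliers each known rate can absorb when Algorithm 1 is used. Taking $q=p$, the gESP rate (2) is kept as long as $\eta\log(e/\eta)\le c/s(p)$. Taking $(p,q)=(1,k)$, the single-peak rate $ks(1)\log n$ is kept as long as $\eta\log(e/\eta)\le c/\sqrt{s(1)}$. The square root arises because the algorithm can use a whole row of $\mathbf x\mathbf x^*$. This tolerance is tight up to the logarithm.

**Example 1.** Let $\|\mathbf x\|=1$ and $|x_{(1)}|^2=1/s(1)\le1/4$, and let the other $k-1$ entries have equal magnitude. The row and column of the peak hold energy at most $2/s(1)$. If $t^2\ge4/s(1)$, then any set of entries with energy at least $t^2$ gets half of its energy or more from entries of squared size at most $(k-1)^{-2}$. Hence $\Lambda(t)\ge(k-1)^2/2$. An outlier fraction $C/\sqrt{s(1)}$ thus removes the entire benefit of the peak.

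### B. Power-law signals

**Example 2.** Let $|x_{(i)}|^2\propto i^{-\delta}$ for $i\le k$, with $0<\delta<1$ fixed. Then $s(p)\asymp(k/p)^{1-\delta}$ and $\Psi\asymp\max\{k,k^{2-2\delta}\}$.

The $N$ largest entries of $\mathbf x\mathbf x^*$ hold at least the energy of the leading square block of side $\lfloor\sqrt N\rfloor$. They also lie in the region $ij\le N$, whose share of the energy is $O((N/k^2)^{1-\delta}\log(eN))$. Therefore $s_2(N)=(k^2/N)^{1-\delta}k^{o(1)}$.

Now let $\eta=k^{-\gamma}$ with $0<\gamma\le1-\delta$. Both theorems then involve the same value $\Lambda=k^{2-2\delta\gamma/(1-\delta)+o(1)}$. Theorem 1 gives recovery with

$$m=k^{\max\{1,\ 2-2\delta\gamma/(1-\delta)\}+o(1)}\log n .$$

For $k\le n^{1/2-\epsilon}$, Theorem 2 matches this exponent whenever it exceeds one. At $\delta=1/2$ the cost is $\eta^2k^{2+o(1)}\log n$. This signal needs only $O(k\log n)$ clean measurements, but as $\eta$ approaches a constant it has the same exponent as a flat signal.

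### C. Scope of the lower bound

The barrier is computational. Suppose $m\ge Ck\log n$ and $\eta\le\eta_0$. By Lemma 2, a maximizer $\mathbf z$ of $\mathbf v^*\mathbf Z\mathbf v$ over $k$-sparse unit vectors satisfies $|\mathbf z^*\mathbf x|^2\ge0.9\|\mathbf x\|^2$. Proposition 3 then gives exact recovery for every profile, at the price of an exhaustive search.

Low-degree bounds do not cover lattice methods, which solve some noiseless problems with discrete signals [21]. We use continuous random phases in Theorem 2 for this reason.

Hiding a signal by matching moments with outliers is an idea from [12]. It was used with response-only contamination in dense regression in [15]. Here the adversary must cancel a prescribed staircase-shaped part of $\mathbf x\mathbf x^*$, at a cost proportional to the Frobenius norm of that part, without creating large higher moments.

## V. Proof

We begin with the steps of Algorithm 1. By scaling, assume $\|\mathbf x\|=1$. Put $\zeta=C_0\eta\log(e/\eta)$. For $C$ large enough, the hypotheses of Theorem 1 give

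$$t\ge400\zeta,\qquad 501\sigma\sqrt{\max\{\Psi,\Lambda(t)\}}\le\tfrac1{300}. \tag{6}$$

Let $N$ attain $\Lambda(t)$ and put $\Phi=s_2(N)^{-1/2}$, so that $\max\{t,|x_{(1)}|^2\}\le\Phi\le1$. Call a set $S$ *good* if

$$\|\mathbf x_S\|^2\ge\Phi/2\qquad\text{and}\qquad\sigma\sqrt{|S|}\le\|\mathbf x_S\|^2/200 .$$

The first two propositions assume (6) and the event of Lemma 2 in Appendix A.

**Step 1.**

**Proposition 1.** The set $S^0$ is good.

**Steps 2 and 3.**

**Proposition 2.** If $S^l$ is good, then so is $S^{l+1}$. Moreover,

$$|\mathbf x^*\mathbf e^l|^2\ge0.98\|\mathbf x_{S^l}\|^2,\qquad \|\mathbf x_{S^{l+1}}\|^2\ge0.96\min\{1,4\|\mathbf x_{S^l}\|^2\}.$$

**Step 4.**

**Proposition 3.** Let $m\ge Ck\log n$ and $\eta\le c$. With probability at least $1-n^{-2}$, the following holds for all $\mathbf y$ obeying (1) and all unit $\mathbf z$ with $|\mathbf z^*\mathbf x|^2\ge0.9$. The function $F$ has a minimizer, and

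$$F(\mathbf v)-\min F\ge0.2\operatorname{dist}(\mathbf v,\mathbf x)\quad\text{for all }\mathbf v\in\mathbb C^n .$$

**The adversary.** Let $\varphi_\alpha(\mathbf a)$ be the orthonormal Hermite polynomials in the $2n$ standard Gaussian variables $\sqrt2\operatorname{Re}a_j$ and $\sqrt2\operatorname{Im}a_j$. Write $|\alpha|$ for the total degree, and $\alpha\subset J$ if $\varphi_\alpha$ involves only coordinates $j\in J$.

**Proposition 4.** Let $0<t\le1/2$ and $\theta=\Lambda(t)^{-1/2}$. There is a randomized rule that produces $y$ from $\mathbf a_{\operatorname{supp}(\mathbf x)}$ and has these properties.

- (i) $\Pr(y\ne|\mathbf a^*\mathbf x|)\le Ct$.
- (ii) The law $\nu$ of $y$ depends only on $t$ and the sorted magnitudes of $\mathbf x$.
- (iii) Let $c_\alpha(y)=\mathbb E[\varphi_\alpha(\mathbf a)\mid y]$. For all $J\subset[n]$ and $\omega\in(0,1]$ with $\omega|J|\theta\le1/4$,
$$\sum_{0\ne\alpha\subset J}\omega^{|\alpha|}\|c_\alpha\|^2_{L^2(\nu)}\le C(\omega|J|\theta)^2 .$$

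*Proof of Theorem 1.* By Proposition 1, $\|\mathbf x_{S^0}\|^2\ge1/(2k)$. By Proposition 2, every $S^l$ is good and $\|\mathbf x_{S^l}\|^2\ge\min\{0.96,\,3.84^l/(2k)\}$. At $l=\lceil\log2n\rceil$ this gives $|\mathbf z^*\mathbf x|^2\ge0.98\cdot0.96>0.9$. Since $\Psi\ge k$, Proposition 3 applies. The total failure probability is at most $2n^{-2}\le1/n$. ∎

*Proof of Theorem 2.* Apply Proposition 4 to $\mathbf x'$ with $t=c\eta$, independently for each measurement. For small $c$, each magnitude is altered with probability at most $\eta/2$. By (ii), $\mathbf y\sim\nu^m$ whatever $\mathbf x'$ is. The rest is a support-overlap calculation of the kind used in [20].

Expand $f=\sum_{|\boldsymbol\alpha|\le D}f_{\boldsymbol\alpha}(\mathbf y)\prod_i\varphi_{\alpha_i}(\mathbf a_i)$, where $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_m)$. Put $c^{\mathbf x'}_{\boldsymbol\alpha}(\mathbf y)=\prod_ic^{\mathbf x'}_{\alpha_i}(y_i)$. With inner products taken in $L^2(\nu^m)$,

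$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\sum_{1\le|\boldsymbol\alpha|\le D}\langle f_{\boldsymbol\alpha},\mathbb E_{\mathbf x'}c^{\mathbf x'}_{\boldsymbol\alpha}\rangle,\qquad\sum_{\boldsymbol\alpha\ne0}\|f_{\boldsymbol\alpha}\|^2\le\operatorname{Var}_{\mathbb Q}(f).$$

Let $\mathbf x''$ be an independent copy of $\mathbf x'$. By Cauchy–Schwarz, it suffices to show that

$$\Sigma:=\mathbb E_{\mathbf x',\mathbf x''}\sum_{1\le|\boldsymbol\alpha|\le D}\langle c^{\mathbf x'}_{\boldsymbol\alpha},c^{\mathbf x''}_{\boldsymbol\alpha}\rangle\le\frac{2k}{\sqrt n}.$$

Let $J$ be the intersection of the two supports, and let $q=|J|$. A term vanishes unless $\alpha_i\subset J$ for every $i$. In particular, the inner sum is zero when $q=0$.

For $q\ge1$, choose $\omega=e^{-qL/(4D)}$. Then $\omega q\le2D/L$ and $\omega^2q\le D/L$. The first condition in (4) gives $\omega q\theta\le1/4$. By Cauchy–Schwarz, property (iii) and the second condition in (4), the inner sum is at most

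$$\omega^{-D}(1+C\omega^2q^2\theta^2)^m\le\exp\Big(\frac{qL}4+\frac{CmqD}{\Lambda L}\Big)\le e^{qL/2}.$$

Finally, $\Pr(|J|=q)\le\binom kq(k/n)^q\le e^{-qL}/q!$. Therefore $\Sigma\le\exp(e^{-L/2})-1\le2k/\sqrt n$. ∎

*Proof of Corollary 1.* Let $p=\lceil\sqrt k\rceil$. In case (a) we have $t\le1/K$ in Theorem 1. Lemma 1(a),(b) then give $\max\{\Psi,\Lambda(t)\}\le4K^2k$.

In case (b), Lemma 1(c) gives $\Lambda(c\eta)/k\to\infty$. Also $L\ge2\epsilon\log n$. Hence the largest $D$ allowed by (4) satisfies $D/\log n\to\infty$. ∎

## VI. Conclusion

The cost of outliers in sparse phase retrieval is governed by the largest entries of $\mathbf x\mathbf x^*$. An adversary can hide them from low-degree tests up to a Frobenius norm proportional to its budget, and thresholding finds them once their norm exceeds that budget by a logarithmic factor. In particular, the condition $s(\lceil\sqrt k\rceil)=O(1)$ of [1] describes, in the low-degree model, exactly the profiles whose optimal sample complexity survives a constant fraction of outliers.

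The arguments of $\Lambda$ in our two bounds differ by a factor $O(\log(e/\eta))$, which we have not removed. We have also not optimized the constants, including the largest tolerable outlier fraction.

## Appendix A: Basic Tools and Lemmas

*Proof of Lemma 1.* For (a), note that $ks^2(k)=k$. If $q\le p$, then $qs^2(q)\le(qs(q))^2\le p^2s^2(p)$. If $q\ge p$, then $qs(q)\cdot s(q)\le ks(p)$.

For (b), the leading $p\times q$ block shows that $s_2(pq)\le s(p)s(q)$.

For (c) and (d), let $N$ attain $\Lambda(t)$ and put $q=\lfloor\sqrt N\rfloor$. Sort $\mathbf x$ by magnitude, and select the $N$ largest entries of $\mathbf x\mathbf x^*$, breaking ties in favor of smaller $i+j$. If $(i,j)$ is selected, so is every $(i',j')$ with $i'\le i$ and $j'\le j$. Hence $ij\le N$ and $\min\{i,j\}\le q$.

The first $q$ rows and columns hold at most a share $2/s(q)$ of the energy. Therefore

$$s(q)\le2s_2(N)\le2t^{-2},\qquad q^2s^2(q)\le4Ns_2^2(N)\le4t^{-2}\Lambda(t).$$

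Part (d) now follows from (a). If $s(p)>2t^{-2}$, then $p<q$ and $ps(p)\le qs(q)$, which gives (c). ∎

**Lemma 2.** There is a universal $C_0\ge2$ with the following property. Let $\|\mathbf x\|=1$, $\eta\le c$ and $m\ge C\log n$. With probability at least $1-n^{-2}$, for every $\mathbf y$ obeying (1), the matrix $\mathbf E=\mathbf Z-\mathbf x\mathbf x^*$ satisfies

$$\|\mathbf E_\Omega\|_F\le\zeta+\sigma\sqrt{|\Omega|},\qquad\|\mathbf E_S\|\le\zeta+\sigma\sqrt{|S|}$$

for all $\Omega\subset[n]^2$ and $S\subset[n]$ of size at most $m/\log n$.

*Proof.* Let $\hat w_i=2-4e^{-y_i^2/\lambda^2}$ be the weights in $\mathbf Z$, and let $w_i=2-4e^{-|\mathbf a_i^*\mathbf x|^2}$. Since $|\mathbf a_i^*\mathbf x|^2$ is standard exponential, direct integration gives $\mathbb E[w_i(\mathbf a_i\mathbf a_i^*-\mathbf I)]=\mathbf x\mathbf x^*$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability at least $1-n^{-3}$ the empirical distribution function of the $y_i^2$ is uniformly within $\eta+C\sqrt{\log n/m}$ of the exponential one. Then $|\lambda^2-1|\le C(\eta+\sqrt{\log n/m})\le1/2$. Consequently

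$$|\hat w_i-w_i|\le C\big(\eta+\sqrt{\log n/m}\big)\ \ (i\notin B),\qquad|\hat w_i-w_i|\le4\ \ (i\in B). \tag{A.1}$$

Fix $1\le q\le m/\log n$. For each $|\Omega|=q$, take a $1/2$-net of the matrices of unit Frobenius norm supported on $\Omega$. For each $|S|=q$, take the matrices $\mathbf v\mathbf v^*$ with $\mathbf v$ in a $1/4$-net of the unit vectors supported on $S$. Together these form a set $\mathcal X$ with $\log|\mathcal X|\le Cq\log n$. Both norms in the lemma are at most $2\max_{\mathbf X\in\mathcal X}|\operatorname{tr}(\mathbf X^*\mathbf E)|$.

For $\|\mathbf X\|_F=1$, put $\xi_i=\operatorname{tr}(\mathbf X^*(\mathbf a_i\mathbf a_i^*-\mathbf I))$. The Hanson–Wright inequality [23] gives $\mathbb Ee^{|\xi_i|/C}\le2$. Hence, for a fixed set $B'$,

$$\Pr\Big(\sum_{i\in B'}|\xi_i|>C(|B'|+u)\Big)\le e^{-u}.$$

There are at most $e^{\eta m\log(e/\eta)}$ sets of size at most $\eta m$. Combine this bound with Bernstein's inequality for $\sum_iw_i\xi_i$, and take a union over $\mathcal X$. With probability at least $1-n^{-4q}$, for all $\mathbf X\in\mathcal X$ and all $|B|\le\eta m$,

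$$\Big|\frac1m\sum_iw_i\xi_i-\operatorname{tr}(\mathbf X^*\mathbf x\mathbf x^*)\Big|\le C\sqrt{\frac{q\log n}m},$$

$$\frac1m\sum_i|\xi_i|\le C,\qquad\frac1m\sum_{i\in B}|\xi_i|\le C\Big(\eta\log\frac e\eta+\frac{q\log n}m\Big).$$

With (A.1), these give $|\operatorname{tr}(\mathbf X^*\mathbf E)|\le C(\eta\log(e/\eta)+\sqrt{q\log n/m})$. A union bound over $q$ completes the proof. ∎

**Lemma 3.** Let $\mathbf f,\mathbf g$ be vectors with $\|\mathbf g\|\le1$, and let $0\le\beta\le1$ and $\sigma\le1$. Suppose that $\|(\mathbf f-\mathbf g)_V\|\le\beta+\sigma\sqrt{|V|}$ whenever $|V|\le\sigma^{-2}$. Then $U=\{j:|f_j|>\tau\}$ satisfies, for every index set $V$,

$$499\sigma\sqrt{|U|}\le\|\mathbf g_U\|+\beta,\qquad\|\mathbf g_U\|\ge\|\mathbf g_V\|-501\sigma\sqrt{|V|}-\beta .$$

*Proof.* Any $U'\subset U$ with $|U'|\le\sigma^{-2}$ satisfies $499\sigma\sqrt{|U'|}\le\|\mathbf g_{U'}\|+\beta\le2$. This rules out $|U'|=\lfloor\sigma^{-2}\rfloor$. Hence $|U|<\sigma^{-2}$, and the first claim follows.

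The second claim is trivial if $|V|>\sigma^{-2}$. Otherwise it follows from $\|\mathbf g_{V\setminus U}\|\le\tau\sqrt{|V|}+\beta+\sigma\sqrt{|V|}$. ∎

## Appendix B: Proof for Proposition 1

Apply Lemma 3 to the entries of $\mathbf Z$ and $\mathbf x\mathbf x^*$, with $\beta=\zeta$. Let $\Omega=\{(i,j):|Z_{ij}|>\tau\}$, and let $V$ index the $N$ largest entries of $\mathbf x\mathbf x^*$. Since $\sqrt N=\Phi\sqrt{\Lambda(t)}$, (6) gives

$$\|(\mathbf x\mathbf x^*)_\Omega\|_F\ge\Phi-\Phi/300-\Phi/400\ge\Phi/2 .$$

The matrix $\mathbf Z$ is Hermitian, so $\Omega\subset S^0\times S^0$. Therefore $\|\mathbf x_{S^0}\|^2\ge\|(\mathbf x\mathbf x^*)_\Omega\|_F\ge\Phi/2$. Since also $|S^0|\le|\Omega|$, the first claim of Lemma 3 gives

$$499\sigma\sqrt{|S^0|}\le\|\mathbf x_{S^0}\|^2+\zeta\le2\|\mathbf x_{S^0}\|^2 .\qquad∎$$

## Appendix C: Proof for Proposition 2

Write $S=S^l$, $U=S^{l+1}$, $\mathbf e=\mathbf e^l$, $\mathcal E=\|\mathbf x_S\|^2$ and $\rho=|\mathbf x^*\mathbf e|$. Since $S$ is good and $\zeta\le\Phi/400$, we have

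$$\|\mathbf E_S\|\le\zeta+\sigma\sqrt{|S|}\le\mathcal E/100 .$$

The largest eigenvalue of $\mathbf Z_S$ is then at least $0.99\mathcal E$. Hence $\mathbf e$ is supported on $S$, and $0.98\mathcal E\le\rho^2\le\mathcal E$.

Next, $\mathbf Z\mathbf e=(\mathbf x^*\mathbf e)\mathbf x+\mathbf E\mathbf e$. If $|V|\le\sigma^{-2}$, then $|S\cup V|\le2\sigma^{-2}\le m/\log n$, and so

$$\|(\mathbf E\mathbf e)_V\|\le\|\mathbf E_{S\cup V}\|\le\mathcal E/100+\sigma\sqrt{|V|}.$$

Thus Lemma 3 applies with $\mathbf g=(\mathbf x^*\mathbf e)\mathbf x$ and $\beta=\mathcal E/100$.

Put $M=\min\{1,4\mathcal E\}$, and let $p$ be the smallest index with $1/s(p)\ge M$. Since $|x_{(1)}|^2\le\Phi\le2\mathcal E$, we have $1/s(p)\le6\mathcal E$. Hence $p\le\Psi/s^2(p)\le6\mathcal E\Psi/s(p)$. Let $V$ index the $p$ largest entries of $\mathbf x$. Lemma 3 and (6) give

$$\|\mathbf x_U\|\ge\frac1{\sqrt{s(p)}}\Big(1-\frac{\sqrt{6\mathcal E}}{300\rho}\Big)-\frac{\mathcal E}{100\rho}\ge(1-0.009-0.011)\sqrt M .$$

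Therefore $\|\mathbf x_U\|^2\ge0.96M$, which is at least $\Phi/2$ and at least $0.96\mathcal E$. Finally,

$$499\sigma\sqrt{|U|}\le\rho\|\mathbf x_U\|+\mathcal E/100\le2\|\mathbf x_U\|^2,$$

so $U$ is good. ∎

## Appendix D: Proof for Proposition 3

Let $\chi_i=\mathbf a_i^*\mathbf x/|\mathbf a_i^*\mathbf x|$, $\ell_i(\mathbf h)=\operatorname{Re}(\bar\chi_i\mathbf a_i^*\mathbf h)$ and $G(\mathbf h)=\mathbb E\,\ell_1(\mathbf h)_+$. Put $\delta=\sqrt{\log n/m}$. We first show that, with probability at least $1-n^{-2}$, every $\mathbf h\in\mathbb C^n$ satisfies

$$\frac1m\sum_i\ell_i(\mathbf h)_+\ge G(\mathbf h)-C\delta\|\mathbf h\|_1,\qquad\frac{\|\mathbf A\mathbf h\|}{\sqrt m}\le C(\|\mathbf h\|+\delta\|\mathbf h\|_1). \tag{D.1}$$

For the first bound, let $W=\sup_{\|\mathbf h\|_1\le1}|\frac1m\sum_i\ell_i(\mathbf h)_+-G(\mathbf h)|$. Symmetrization and the contraction principle [22, Lemma 6.3 and Theorem 4.12] each cost a factor of two inside a convex increasing function. So, with independent signs $\varepsilon_i$ and any $u>0$,

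$$\mathbb Ee^{uW}\le\mathbb E\exp\Big(4u\Big\|\frac1m\sum_i\varepsilon_i\chi_i\mathbf a_i\Big\|_\infty\Big)\le Cn\,e^{Cu^2/m}.$$

The last step holds because each coordinate is an average of independent symmetric sub-Gaussian variables. Markov's inequality gives $W\le C\delta$ with probability at least $1-n^{-3}$.

For the second bound, let $q=\min\{n,\lfloor m/\log n\rfloor\}$. By a union bound, all $m\times q$ submatrices of $\mathbf A$ have norm at most $C\sqrt m$ with probability at least $1-n^{-3}$. Split $\mathbf h$ into blocks of $q$ entries in order of decreasing magnitude. The norms of the blocks after the first sum to at most $C\delta\|\mathbf h\|_1$. This proves (D.1).

Now put $\rho=|\mathbf z^*\mathbf x|\ge0.94$. Let $\mathbf x^\circ$ be the phase multiple of $\mathbf x$ with $\mathbf z^*\mathbf x^\circ=\rho$. Any $\mathbf v$ can be written as $e^{\mathrm j\phi}(\mathbf x+\mathbf h)$, where $\mathbf h=h_0\mathbf x+\mathbf h_\perp$, $h_0\ge-1$ is real, and $\mathbf h_\perp\perp\mathbf x$. Then $\|\mathbf h\|=\operatorname{dist}(\mathbf v,\mathbf x)$, and

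$$\operatorname{Re}(\mathbf z^*\mathbf v)-\rho\le h_0\rho+0.32\|\mathbf h_\perp\|,\qquad\|\mathbf v\|_1-\|\mathbf x\|_1\ge\|\mathbf h\|_1-2\sqrt k\|\mathbf h\|. \tag{D.2}$$

Consider the change in $(|\mathbf a_i^*\mathbf v|-y_i)_+$ from its value at $\mathbf x^\circ$. For $i\notin B$ it is at least $\ell_i(\mathbf h)_+$. For $i\in B$ it is at least $-|\mathbf a_i^*\mathbf h|\ge\ell_i(\mathbf h)_+-2|\mathbf a_i^*\mathbf h|$. By Cauchy–Schwarz and (D.1), the average change is at least

$$G(\mathbf h)-C\sqrt\eta\,\|\mathbf h\|-C\delta\|\mathbf h\|_1. \tag{D.3}$$

We have $G(\mathbf h)=\mathbb E(h_0|\mathbf a_1^*\mathbf x|+\|\mathbf h_\perp\|\xi)_+$, with $\xi\sim\mathcal N(0,1/2)$ independent of $\mathbf a_1^*\mathbf x$. By homogeneity and compactness, $G(\mathbf h)\ge c_1\|\mathbf h\|$ whenever $h_0\ge-\|\mathbf h_\perp\|$, for a universal $c_1>0$. Set $C_1=3/c_1$. In that case

$$C_1G(\mathbf h)-h_0\rho-0.32\|\mathbf h_\perp\|\ge0.4\|\mathbf h\|. \tag{D.4}$$

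If instead $h_0<-\|\mathbf h_\perp\|$, the left side is at least $0.62|h_0|$, so (D.4) holds again. Combining (D.2)–(D.4),

$$F(\mathbf v)-F(\mathbf x^\circ)\ge(0.4-C\sqrt\eta-2C_2\delta\sqrt k)\|\mathbf h\|+(C_2-C)\delta\|\mathbf h\|_1 .$$

Choose $C_2\ge C$. For $\eta$ small and $m/(k\log n)$ large, the right side is at least $0.2\|\mathbf h\|$. ∎

## Appendix E: Proof for Proposition 4

### 1) Splitting the signal

Start with $\|\mathbf x\|=1$, and let $N$ be the smallest integer with $t^2s_2(N)\le1$. Then $\theta^2$ is the average of the $N$ largest values $|x_ix_j|^2$. So fewer than $N$ pairs satisfy $|x_ix_j|>\theta$, and their total energy is below $t^2$. Define

$$H=\{i:|x_i|^2>\theta\},\qquad T=\operatorname{supp}(\mathbf x)\setminus H,\qquad H_j=\{i:|x_ix_j|>\theta\}\subset H\quad(j\in T).$$

All pairs in $H\times H$ exceed $\theta$, so $\|\mathbf x_H\|^2\le t\le1/2$. Keep these sets and rescale $\mathbf x$ so that $\|\mathbf x_T\|=1$. Then, for $j\in T$ and $i\in H\setminus H_j$,

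$$\|\mathbf x_H\|^2\le2t,\quad|x_j|^2\le2\theta,\quad|x_ix_j|\le2\theta,\quad\sum_{j\in T}|x_j|^2\|\mathbf x_{H_j}\|^2\le4t^2. \tag{E.1}$$

Put $u=\mathbf x_H^*\mathbf a$, $u_j=\mathbf x_{H_j}^*\mathbf a$ and $w=\mathbf x_T^*\mathbf a$. The clean magnitude is $y^0=|u+w|$.

Let $\nu$ be the law of $|w|$, and let $Q$ be the law of $(\mathbf a,y)$ with $y\sim\nu$ independent of $\mathbf a$. The bracket $\langle\cdot\rangle$ integrates over $y\sim\nu$ with $\mathbf a$ fixed. Norms $\|\cdot\|_{L^p}$ refer to $Q$.

Our rule will make $y$ independent of $\mathbf a_H$. It will also remove $\mathbf a_{H_j}$ from the conditional mean of each $a_j$, $j\in T$.

### 2) The target conditional mean

Given $u$, the density of $y^0$ with respect to $\nu$ is

$$\ell(u,y)=\frac{e^{-|u|^2}}{2\pi}\int_0^{2\pi}e^{2y\operatorname{Re}(\bar ue^{\mathrm j\phi})}\,d\phi\ \ge\ e^{-|u|^2},$$

where the inequality is Jensen's. Given also $y^0=y$, we have $u+w=ye^{\mathrm j\phi}$, and $\phi$ has density proportional to the integrand.

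Let $\psi(u,y)=\mathbb E[w\mid u,\,y^0=y]=y\,\mathbb Ee^{\mathrm j\phi}-u$. This function is odd in $u$, and its real Jacobian in $u$ is $2y^2\operatorname{Cov}(\cos\phi,\sin\phi)-\mathbf I$. So it is $Y$-Lipschitz in $u$, where $Y=1+2y^2$. In particular $|\psi|\le Y|u|$.

Let $\Pi$ be the projection of $\mathbb C$ onto the disc of radius $1/24$, and put $\tilde\psi=\Pi\psi-\langle\Pi\psi\rangle$. Since $\langle Y\rangle=3$, the function $\tilde\psi$ is odd and $4Y$-Lipschitz in $u$. Also $|\tilde\psi|\le1/12$ and $\langle\tilde\psi\rangle=0$.

We next compare $\tilde\psi$ with $\psi$. First, $|\Pi\psi-\psi|\le24|\psi|^2\le24Y^2|u|^2$. Second, $\langle\ell\psi\rangle=\mathbb Ew=0$, so

$$\langle\Pi\psi\rangle=\langle(1-\ell)\Pi\psi\rangle+\langle\ell(\Pi\psi-\psi)\rangle .$$

Here $\langle|1-\ell|\rangle=2\langle(1-\ell)_+\rangle\le2|u|^2$ and $\langle\ell Y^2\rangle\le C(1+|u|^4)$. Therefore $|\tilde\psi-\psi|\le C|u|^2(Y^2+|u|^4)$.

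Define the target vector $\boldsymbol\mu$, supported on $T$, and its distance from the clean conditional mean:

$$\mu_j=x_j\,\tilde\psi(u-u_j,y),\qquad\Delta=\|\boldsymbol\mu-\psi(u,y)\mathbf x_T\|.$$

Then $\|\boldsymbol\mu\|\le1/12$ and $\langle\boldsymbol\mu\rangle=0$. Moreover,

$$\Delta\le4Y\Big(\sum_{j\in T}|x_j|^2|u_j|^2\Big)^{1/2}+C|u|^2(Y^2+|u|^4).$$

By Minkowski's inequality, Gaussian moment bounds and (E.1),

$$\|\Delta\|_{L^4}\le Ct. \tag{E.2}$$

### 3) The corruption rule

Define the following functions of $(\mathbf a_H,y)$:

$$\kappa_1=e^{-|u|^2}(1-24\Delta)_+,\quad\beta=\max\{t,\,1-\langle\kappa_1\rangle\},\quad\kappa=(1-\beta)\kappa_1,\quad R=1-\kappa,\quad r=\frac R{\langle R\rangle}.$$

Here $\kappa$ will be the density of the retained magnitudes, and $R$ that of the outliers. We have $t\le\beta\le R$ and $\langle R\rangle\le1-(1-\beta)^2\le2\beta$. We also have $R\le\beta+|u|^2+24\Delta$ and $\beta\le t+|u|^2+24\langle\Delta\rangle$. Thus (E.1) and (E.2) give

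$$\|R\|_{L^4}\le Ct,\qquad\|r\|_{L^4}\le C. \tag{E.3}$$

The clean magnitude will be discarded with probability

$$\varepsilon(\mathbf a)=1-\frac{\kappa(\mathbf a_H,y^0)}{\ell(u,y^0)} .$$

Since $\ell\ge e^{-|u|^2}$, we have $\beta\le\varepsilon\le1$, and hence $\varepsilon r\ge R/2$. Also $\mathbb E[\varepsilon\mid\mathbf a_H]=\langle R\rangle$.

The outliers must supply the missing first moment

$$\mathbf b=\boldsymbol\mu-\kappa\psi\mathbf x_T=R\boldsymbol\mu+\kappa(\boldsymbol\mu-\psi\mathbf x_T).$$

If $\kappa>0$, then $24\Delta\le R$. Hence $\|\mathbf b\|\le R/12+R/24=R/8$, and the vector $\mathbf v=4\sqrt\pi\,\mathbf b/R$ has norm less than one.

With $(\mathbf a_H,y)$ fixed and an independent $\xi\sim\mathcal N(0,1/2)$, put

$$X=\operatorname{Re}(\mathbf v^*\mathbf a_T)+\sqrt{1-\|\mathbf v\|^2}\,\xi,\qquad g_0=\frac R4\,\mathbb E_\xi\operatorname{sign}X,\qquad g=g_0-r\langle g_0\rangle .$$

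Then $|g|\le R/2$, $\langle g\rangle=0$, and $g$ is odd in $\mathbf a_T$. Since $X\sim\mathcal N(0,1/2)$ and $\mathbb E[\mathbf a_T\mid X]=\mathbf vX$, integration over the Gaussian vector $\mathbf a_T$ gives

$$\mathbb E_{\mathbf a_T}[g_0\,\mathbf a_T]=\frac R4\,\mathbf v\,\mathbb E|X|=\mathbf b .$$

**The rule.** Given $\mathbf a$, draw $y$ from

$$(1-\varepsilon)\,\delta_{y^0}+(\varepsilon r+g)\,\nu. \tag{E.4}$$

This is a probability measure because $|g|\le R/2\le\varepsilon r$, $\langle r\rangle=1$ and $\langle g\rangle=0$. It alters the magnitude with probability at most $\mathbb E\varepsilon=\mathbb E_QR\le Ct$. This proves (i).

Let $P$ be the resulting law of $(\mathbf a,y)$. Let $P^0$ be the law obtained by deleting $g$ from (E.4), so that $P=P^0+gQ$. Since $g$ is odd in $\mathbf a_T$, under both $P$ and $P^0$ the $\nu$-density of $y$ given $\mathbf a_H$ is $\kappa+\langle R\rangle r=1$. So under both laws

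$$y\sim\nu\ \text{ independently of }\mathbf a_H. \tag{E.5}$$

This proves (ii).

Next, $\mathbb E[\varepsilon\,\mathbf a_T\mid\mathbf a_H]=-\langle\kappa\psi\rangle\mathbf x_T=\langle\mathbf b\rangle$. The three terms of (E.4) therefore give

$$\mathbb E_P[\mathbf a_T\mid\mathbf a_H,y]=\kappa\psi\mathbf x_T+r\langle\mathbf b\rangle+(\mathbf b-r\langle\mathbf b\rangle)=\boldsymbol\mu. \tag{E.6}$$

### 4) The Hermite coefficients

Coordinates outside $\operatorname{supp}(\mathbf x)$ are independent of everything else, so we may assume $J\subset\operatorname{supp}(\mathbf x)$. Write $\alpha=(\alpha',\alpha'')$ with $\alpha'\subset J\cap H$ and $\alpha''\subset J\cap T$. Put $F_{\alpha''}=\mathbb E_P[\varphi_{\alpha''}\mid\mathbf a_H,y]$. By (E.5) and Parseval's identity,

$$\sum_{\alpha'}\|c_{(\alpha',\alpha'')}\|_{L^2}^2=\big\|\mathbb E[F_{\alpha''}\mid\mathbf a_{J\cap H},y]\big\|_{L^2}^2\le\|F_{\alpha''}\|_{L^2}^2. \tag{E.7}$$

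We split the sum in (iii) according to the degree of $\alpha''$.

*Degree zero.* By (E.5), all these coefficients with $\alpha\ne0$ vanish.

*Degree one.* By (E.6), the functions $F_{\alpha''}$ are $\sqrt2\operatorname{Re}\mu_j$ and $\sqrt2\operatorname{Im}\mu_j$ for $j\in J\cap T$. Write $u-u_j=u'+u''$, where $u'$ collects the coordinates in $(J\cap H)\setminus H_j$. The variable $u''$ is symmetric and independent of $(\mathbf a_{J\cap H},y)$. As $\tilde\psi$ is odd, $\tilde\psi(u'',y)$ has conditional mean zero. The Lipschitz bound then gives

$$\big|\mathbb E[\mu_j\mid\mathbf a_{J\cap H},y]\big|\le4Y|x_j||u'| .$$

By (E.1), the right side has second moment at most $C|J|\theta^2$. Oddness also gives $\mathbb E[\mu_j\mid y]=0$, so only indices with $|\alpha|\ge2$ contribute. The total contribution is at most $C\omega^2|J|^2\theta^2$.

*Degree at least two.* By (E.5),

$$F_{\alpha''}=F^0_{\alpha''}+\mathbb E_{\mathbf a_T}[g\,\varphi_{\alpha''}],\qquad F^0_{\alpha''}=\mathbb E_{P^0}[\varphi_{\alpha''}\mid\mathbf a_H,y].$$

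For both terms we use Mehler's formula. If two standard Gaussian vectors of equal dimension have cross-covariance $\varrho\mathbf I$, then conditioning a degree-$d$ Hermite polynomial of one on the other multiplies its norm by $\varrho^d$.

Under $P^0$, the value $y$ is generated from $(\mathbf a_H,w)$ alone. By Jensen's inequality, $\|F^0_{\alpha''}\|_{L^2}\le\|\mathbb E[\varphi_{\alpha''}\mid w]\|_{L^2}$. The complex variable $w$ has $d+1$ orthonormal Hermite polynomials $\tilde\varphi_0,\dots,\tilde\varphi_d$ of degree $d$. Hence

$$\sum_{|\alpha''|=d}\|F^0_{\alpha''}\|_{L^2}^2\le\sum_{|\alpha''|=d}\sum_{i=0}^d\big(\mathbb E\,\varphi_{\alpha''}\tilde\varphi_i\big)^2=\sum_{i=0}^d\big\|\mathbb E[\tilde\varphi_i\mid\mathbf a_{J\cap T}]\big\|_{L^2}^2=(d+1)\|\mathbf x_{J\cap T}\|^{2d}.$$

By (E.1), $\|\mathbf x_{J\cap T}\|^2\le2|J|\theta$.

For the second term, let $\mathbf G(\mathbf a_H,y)$ be the sequence of coefficients $\mathbb E_{\mathbf a_T}[g_0\varphi_{\alpha''}]$ over $\alpha''\subset J\cap T$ with $|\alpha''|\ge2$. The function $\operatorname{sign}X$ has norm one, so Mehler's formula with $\varrho=\|\mathbf v_J\|$ gives

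$$\|\mathbf G\|\le\frac R4\|\mathbf v_J\|^2=\frac{4\pi\|\mathbf b_J\|^2}R\le\frac{4\pi\|\mathbf b_J\|^2}t .$$

We have $|b_j|\le|x_j|\,Y(4|u-u_j|+|u|)$, and both $u$ and $u-u_j$ have variance at most $2t$. Therefore $\||b_j|^2\|_{L^4}\le C\theta t$, and $\|\mathbf G\|_{L^4}\le C|J|\theta$. The corresponding coefficients of $g$ form the sequence $\mathbf G-r\langle\mathbf G\rangle$. By Hölder's inequality and (E.3),

$$\|\mathbf G-r\langle\mathbf G\rangle\|_{L^2}\le(1+\|r\|_{L^4})\|\mathbf G\|_{L^4}\le C|J|\theta .$$

By (E.7), the degrees $d\ge2$ contribute at most

$$2\sum_{d\ge2}(d+1)(2\omega|J|\theta)^d+C\omega^2|J|^2\theta^2\le C(\omega|J|\theta)^2,$$

because $2\omega|J|\theta\le1/2$. This proves (iii). ∎
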